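# Averages Take Their Time: The Overhead of Recurrent Graph Neural Networks Without Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbluth and Grohe proved that whatever a recurrent graph neural network with sum aggregation can compute at all, it can compute with polynomial overhead over a Turing machine. We ask whether this is due to the recurrence or to the sum. We answer the question for all *averages*, that is, monotone aggregations that depend only on the relative frequencies of the messages.

Assume that some disjoint NP pair is not P-separable, as is the case if factoring is hard. Then an average has polynomial overhead if and only if it ignores multiplicities, as max does. For the mean, polynomial overhead is equivalent to the failure of the assumption. For the median we need no assumption: reaching full distinguishing power on $n$-node graphs takes $2^{\Theta(\sqrt n)}$ recurrences, and the lower bound already holds for a polynomial-time classifier.

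## 1 Introduction

#### Recurrent Graph Neural Networks

In a graph neural network (GNN), every node aggregates the vectors of its neighbors and feeds the result, together with its own vector, to a multilayer perceptron (MLP). A *recurrent* GNN (R-GNN) repeats one such layer until the nodes declare that they are finished. GNNs distinguish no more nodes than Color Refinement does (Morris et al. 2019; Xu et al. 2019). Rosenbluth and Grohe (2026) showed that R-GNNs with sum aggregation, given the graph size, compute every computable function that respects this limit, with polynomial overhead in time and space.

Their proof has two steps. First, a node *reads* its color, using repeated sums to recover the multiset of its neighbors' messages. Then it *uses* the color: it builds a graph of the right size with the same color, and runs a Turing machine on that graph. The second step rests on the inversion theorem of Otto (1997), see also Kiefer, Schweitzer, and Selman (2022).

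#### Aggregation Functions

Mean and max are standard alternatives to the sum. The median and trimmed means are used for robustness against attacks (Chen et al. 2021). These aggregations lose information that no repetition restores: the mean sees only the distribution of the messages, and max only their set (Xu et al. 2019). Each therefore has a limit of its own.

For fixed depth, aggregations are compared by Rosenbluth, Tönshoff, and Grohe (2023), and characterized logically by Schönherr and Lutz (2025). Recurrent GNNs have been characterized by logics (Pflueger, Tena Cucala, and Kostylev 2024; Ahvonen et al. 2024) and by arithmetic circuits (Barlag et al. 2026). Bonet (2026) treats recurrent GNNs with set-based aggregation. See Kuusisto and Lutz (2026) for a survey.

#### Overhead

These works mainly determine *what* an architecture expresses. The depth–width bounds of Loukas (2020) concern cost, but they are polynomial and hence compatible with polynomial overhead. We ask a question that, to our knowledge, has not been considered:

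> *Does every aggregation reach its own limit with polynomial overhead?*

A positive answer looks plausible. A weaker aggregation has less to read, and fewer functions to compute. We show that each of the two steps above can fail.

#### New Results

As groundwork, we describe the limit of an average by a variant of Color Refinement (Thm. 3.7). Our results on overhead are the following.

1. **A dichotomy for all averages** (Thm. 4.1).
   - a. Set-based averages, such as max, have polynomial overhead.
   - b. No other average has, unless all disjoint NP pairs are P-separable.
   - c. The mean has polynomial overhead *if and only if* all disjoint NP pairs are P-separable.
2. **A tight unconditional bound for the median** (Thm. 5.1).
   - a. Some polynomial-time classifier is computable with the median, but only in $2^{\Omega(\sqrt n)}$ recurrences.
   - b. With the median, or any other rank-weighted average, $2^{O(\sqrt n)}$ recurrences suffice to read the color.
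3. **The source of hardness for the mean** (Thm. 5.2). Polynomial overhead returns for classifiers that ignore the graph size, and for networks with a global readout.

Both lower bounds hold on connected graphs with a fixed finite set of features. Mean lies between max and sum in distinguishing power, so polynomial overhead is not monotone in the strength of the aggregation.

| Aggregation | Reading the color | Polynomial overhead |
|---|---|---|
| sum (Rosenbluth and Grohe) | polynomial | yes |
| max, min | polynomial | yes |
| mean | polynomial | iff all disjoint NP pairs are P-separable |
| median | $2^{\Theta(\sqrt n)}$ | no |

#### Roadmap

Section 3 defines the color that belongs to an average and bounds the cost of reading it. Section 4 presents the dichotomy, which concerns the cost of using it. Section 5 treats the median and the two positive results for the mean. Proofs not given in the text are in the appendix.

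## 2 Preliminaries

We write $[m]=\{1,\ldots,m\}$. For a multiset or weight vector $\mu$, we write $\mu(z)$ for the multiplicity of $z$, $\mu(S)$ for $\sum_{z\in S}\mu(z)$, and $|\mu|$ for the total.

Graphs are finite, simple, and undirected. Each node carries a *feature* in $\{0,1\}^k$, with the same $k$ throughout the graph, and $n=|G|$ is the number of nodes. A *classifier* is an isomorphism-invariant function $F(G,v)\in\{0,1\}$. Polynomial bounds are in $n$ and $k$.

**Definition 2.1.** An *average* is a polynomial-time function $\alpha$ from finite multisets over $\mathbb Q_{\ge0}$ to $\mathbb Q_{\ge0}$ such that:

- increasing an element does not decrease the value;
- multiplying all multiplicities by the same positive integer does not change the value;
- $\alpha(\{\!\{x\}\!\})=x$ and $\alpha(\emptyset)=0$.

It is *set-based* if its value depends only on the underlying set. It is *rank-weighted* if there are $\omega_{d,i}\ge0$ such that its value on $x_1\ge\dots\ge x_d$ is $\sum_i\omega_{d,i}x_i$.

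Mean, max, min, quantiles, and trimmed means (with fractional trimming) are rank-weighted averages. The median of an even number of values is the mean of the two middle ones.

The next definition is that of Rosenbluth and Grohe, with $\alpha$ in place of the sum.

**Definition 2.2.** An *$\alpha$-R-GNN* $N$ of dimension $d$ consists of a vector $A\in\mathbb Q_{\ge0}^{d-3}$ and an MLP $f:\mathbb Q^{2d}\to\mathbb Q^d_{\ge0}$, with rational parameters and ReLU after every layer. For a node $v$ with feature $z_1\ldots z_k$, let
$$N^{(0)}(v)=\Big(n,\;k,\;\sum_i z_i2^{-i},\;A\Big),\qquad N^{(t+1)}(v)=f\Big(N^{(t)}(v),\;\alpha\{\!\{N^{(t)}(u):uv\in E(G)\}\!\}\Big),$$
where $\alpha$ acts on each coordinate separately. A node *finishes* when its last coordinate first equals $1$. Its output is the bit string whose binary fraction is then in coordinate $d-1$.

The *time* of $N$ on $G$ is the number of recurrences until all nodes have finished. The *space* is the largest bit-length of a value occurring until then.

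**Definition 2.3.** An average $\alpha$ has *polynomial overhead* if every polynomial-time classifier that is computed by some $\alpha$-R-GNN is computed by one in polynomial time and space.

Two disjoint languages $L_0,L_1\in\mathrm{NP}$ are *P-separable* if some polynomial-time algorithm outputs $b$ on every input from $L_b$, for $b=0,1$. We denote by **Sep** the statement that all such pairs are P-separable. It follows from $\mathrm P=\mathrm{NP}$. It implies $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$, and hence polynomial-time factoring. Its failure is a standard assumption (Grollmann and Selman 1988).

## 3 Aggregated Information

If every node sends one of two fixed numbers, an average reports something about the fraction of neighbors that sent the larger one. We build colors from such reports.

**Definition 3.1.** Fix an average $\alpha$ and rationals $0\le\lambda_0<\lambda_1$. Let $g(j/d)$ be the value of $\alpha$ on $j$ copies of $\lambda_1$ and $d-j$ copies of $\lambda_0$. A *gauge* of $\alpha$ is such a function $g$, or the indicator of $g\ge\theta$ for a rational $\theta\in(\lambda_0,\lambda_1]$. The *standard gauge* has $\lambda_0=0$, $\lambda_1=1$, and no threshold.

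Given a gauge $g$, the *profile* of a multiset $\mu$ is the set function
$$\varphi_\mu(S)=g\big(\mu(S)/|\mu|\big),$$
with $\varphi_\emptyset=0$. The *color* of $v$ at depth $0$ is its feature, and
$$c^{t+1}(G,v)=\big(c^t(G,v),\varphi_\mu\big)\quad\text{for }\mu=\{\!\{c^t(G,u):uv\in E(G)\}\!\}.$$
The *final color* is $c(G,v)=c^{2n}(G,v)$. A classifier is *$g$-invariant* if it depends only on the final color.

The final color determines $n$ and $k$. Unless stated otherwise, we use the standard gauge. For the mean, the profile is the distribution of $\mu$. For the median, it tells which sets hold more than, exactly, or less than half of $\mu$.

An element $z$ is *relevant* for a profile $\varphi$ if $\varphi(S\cup\{z\})\ne\varphi(S\setminus\{z\})$ for some $S$. We use three simple facts.

- The set $X$ of relevant elements of $\varphi_\mu$ is contained in $\mu$, and $\varphi_\mu(S)=\varphi_\mu(S\cap X)$. Since $g(0)<g(1)$, the set $X$ is empty only if $\mu$ is.
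- Equality of colors and relevance are decidable in time polynomial in the graphs and the depth. Indeed, dynamic programming lists all pairs $(\mu(S),\nu(S))$ for two multisets $\mu,\nu$.
- The partition into color classes at depth $t$ determines the partition at depth $t+1$, which refines it. On $n$ nodes it is therefore stable from depth $n-1$ on.

**Lemma 3.2.** *If $\alpha$ is rank-weighted or set-based, then every classifier computed by an $\alpha$-R-GNN is invariant for the standard gauge.*

A node learns $\varphi(S)$ if all nodes announce whether their color is in $S$. All nodes must agree on the sets $S$, so we need one list of questions that identifies every profile.

**Definition 3.3.** Let $m$ be the least power of two with $m\ge4n^2$. A function on subsets of $[m]$ is *admissible* if it has the form
$$T\mapsto g\big((w_0+w(T))/d\big),\qquad w_0\in\mathbb N,\quad w\in\mathbb N^m,\quad w_0+|w|\le d,\quad d\in[n].$$
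A *test family* is a sequence $\mathcal T_n\subseteq2^{[m]}$ such that any two distinct admissible functions differ on a member of $\mathcal T_n$. Its *cost* $q(n)$ is the running time of an algorithm that lists $\mathcal T_n$.

**Lemma 3.4.** *Let $g$ be a gauge of $\alpha$ with a test family of cost $q$. There is an injective encoding $D$ of the final colors, by strings whose length is at least $n+k+q(n)$ and polynomial in this number, with the following property. For every algorithm $\mathcal A$, some $\alpha$-R-GNN outputs $\mathcal A(D(c(G,v)))$ at every node $v$, in time and space polynomial in $n$, $k$, $q(n)$, and the running time of $\mathcal A$.*

The cost of a test family is governed by the following statement about threshold functions.

**Lemma 3.5.** *Let $w,w'\in\mathbb N^m$ with $|w|,|w'|\le n$, and let $t,t'\in\mathbb Z$. Suppose that the conditions $w(T)\ge t$ and $w'(T)\ge t'$ disagree on some $T\subseteq[m]$. Then, with probability at least $e^{-3\sqrt{2n+1}}$, they disagree on an initial segment of a uniformly random ordering of $[m]$.*

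Identifying a threshold function by such questions is known as learning from membership queries. Abboud et al. (1999) and Abasi, Abdi, and Bshouty (2014) bound the number of queries in terms of the largest weight $W$. The non-adaptive bound of the latter paper is $m^{O(W^3)}$. In our setting it is the total weight that is bounded.

**Lemma 3.6.** *Every gauge has a test family of cost $2^{O(\sqrt n)}$. The standard gauges of the mean and of set-based averages have test families of polynomial cost.*

**Theorem 3.7.** *Let $g$ be a gauge of an average $\alpha$. Every computable $g$-invariant classifier is computed by an $\alpha$-R-GNN. If $\alpha$ is rank-weighted or set-based and $g$ is standard, then $\alpha$-R-GNNs compute no other classifiers.*

*Proof.* Use Lemmas 3.4 and 3.6 with the following algorithm $\mathcal A$. It searches all graphs with parameters $n,k$ for a node with the given code, and evaluates the classifier there. The converse is Lemma 3.2. ∎

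## 4 Main Result

The search in the last proof takes exponential time. For the sum, Otto's inversion replaces it. Our main theorem says when it can be avoided for an average, by inversion or by any other means.

**Theorem 4.1.** *Let $\alpha$ be an average.*

- *(a) If $\alpha$ is set-based, then it has polynomial overhead.*
- *(b) If $\alpha$ is not set-based and has polynomial overhead, then Sep holds.*
- *(c) The mean has polynomial overhead if and only if Sep holds.*

The idea behind (b) is as follows. Take two copies of a graph and identify the two copies of some nodes. If the identified nodes are independent, each of them sees every neighbor twice, and no average notices. If two of them are adjacent, their two connecting edges collapse into one, and the proportions change.

Hence a *small* graph with the given proportions displays a large independent set. A Turing machine that receives the graph can read this set off. The network receives only the proportions and the size, which tell it merely that the set exists.

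### 4.1 Intermediate Constructions

A general average need not determine proportions exactly. The next lemma extracts what every average that is not set-based does determine.

**Lemma 4.2.** *If $\alpha$ is not set-based, then it has a gauge $g$ and an integer $M\ge2$ with the following property. Let $\mu,\nu$ be multisets with the same profile, where $|\mu|\ge M$.*

1. *If all multiplicities in $\mu$ are $1$, then all elements of $\mu$ are relevant, and $\nu(x)+\nu(y)>\nu(z)$ for all distinct $x,y,z\in\mu$.*
2. *If $\mu(z)=2$ and all other multiplicities in $\mu$ are $1$, then all elements of $\mu$ are relevant, and $\nu(z)\ge2$.*

Fix such $g$ and $M$. Colors in the rest of this section refer to $g$. Fix also a disjoint NP pair $L_0,L_1$. The following is a standard reduction.

**Lemma 4.3.** *From a string $x$ one can compute in polynomial time a connected graph $H$, with at least two vertices and maximum degree at most $5$, and a number $s\le|H|$ such that:*

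1. *$H$ has an independent set of size $s$ if and only if $x\in L_0\cup L_1$;*
2. *given such a set, one can decide in polynomial time whether $x\in L_1$.*

**Definition 4.4.** For $x=x_1\ldots x_\ell$, the graph $Q_x$ consists of:

- the set $W=V(H)\times[M]$, where $(u,i)$ and $(u',i')$ are adjacent if $uu'\in E(H)$;
- an *apex* $a$, adjacent to all of $W$;
- a path $y_0y_1\ldots y_\ell$, where $y_0$ is also adjacent to $a$;
- $M$ *pads*, each adjacent to all of $y_0,\ldots,y_\ell$.

The apex, the pads, $y_0$, and one chosen vertex $z_0\in W$ each get a feature of their own. For $i\ge1$, the vertex $y_i$ gets the feature $(i\bmod3,\,x_i)$. The remaining vertices of $W$ get features from a separate palette, chosen greedily so that vertices with a common neighbor in $W$ differ. The number of features depends only on $M$, and we write them with a fixed length $k$.

For an independent set $I$ of $H$, let $G_I$ be obtained from two copies of $Q_x$ by identifying the two copies of every path vertex, every pad, and every vertex of $I\times[M]$. Parallel edges are merged. The *type* of a node of $G_I$ is the vertex of $Q_x$ it comes from. If $|I|=s$, then $G_I$ has
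$$n_x:=(\ell+1+M)+2+2|W|-Ms$$
nodes. Note that $n_x\ge|Q_x|$.

**Lemma 4.5.**

1. *The relative frequencies of the types among the neighbors of a node of $G_I$ depend only on the type $z$ of that node, and not on $I$. Hence so does its color at depth $t$, which we denote by $c^t_x(z)$.*
2. *For $t\ge|Q_x|$, distinct types have distinct colors $c_x^t(z)$.*

We say that $(G,v)$ *represents* $x$ if $|G|=n_x$ and $c(G,v)=c_x^{2n_x}(y_0)$. Here $G$ is an arbitrary graph, not necessarily of the form $G_I$.

**Lemma 4.6.** *A pair $(G,v)$ represents at most one string. In polynomial time one can decide whether it represents a string $x$ and, if so, compute $x$ and an independent set of size $s$ in the corresponding graph $H$.*

### 4.2 Reduction to R-GNN

*Proof of Theorem 4.1(b).* Let $F(G,v)=1$ if and only if $(G,v)$ represents a string in $L_1$. By Lemmas 4.6 and 4.3, $F$ is computable in polynomial time. It is $g$-invariant, so by Theorem 3.7 an $\alpha$-R-GNN computes it. By assumption, some $\alpha$-R-GNN $N$ computes it in polynomial time and space.

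Given $x$, run $N$ on $G_\emptyset$, but with $n_x$ as the size input. Return the output at $y_0$. Abort if the time or space bound of $N$ for graphs of size $n_x$ is exceeded. This takes time polynomial in $|x|$.

Suppose $x\in L_b$. Then $H$ has an independent set $I$ of size $s$, and $(G_I,y_0)$ represents $x$. Thus $F(G_I,y_0)=b$. An average depends only on relative frequencies. By Lemma 4.5(1) and induction on the recurrences, nodes of the same type have the same state in our run and in the run of $N$ on $G_I$. Hence our run is not aborted, and it returns $b$. ∎

The last paragraph uses nothing about MLPs. For an inseparable pair, $F$ is out of reach of every polynomial-time message-passing algorithm that knows $n$ and sees only the relative frequencies of the incoming messages. This includes attention over the neighbors, computed with polynomial precision.

## 5 Further Results

For the mean, reading the color is cheap, so any superpolynomial lower bound needs an assumption. For the median, reading is itself expensive.

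**Theorem 5.1.**

- *(a) There is a polynomial-time classifier $F$ that is computed by a median-R-GNN, but only in time $2^{\Omega(\sqrt n)}$. More precisely, let $r\ge5$. If a network of dimension $d$ computes $F$ within $t$ recurrences on all connected graphs with $2r^2+1$ nodes and 3-bit features, then*
$$2dt\ge\binom{2r+1}{r}.$$
*This remains true if the MLP is replaced by arbitrary real functions, which may depend on $n$ and on the recurrence.*
- *(b) For every rank-weighted average $\alpha$, some $\alpha$-R-GNN outputs a code of the final color in time and space $2^{O(\sqrt n)}\mathrm{poly}(k)$. Every median-R-GNN whose output determines the final color takes time $2^{\Omega(\sqrt n)}$.*
- *(c) Suppose that Sep holds and that $\alpha$ is rank-weighted. Then every polynomial-time classifier computed by an $\alpha$-R-GNN is computed by one in time and space $2^{O(\sqrt n)}\mathrm{poly}(k)$.*

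By (c), raising the exponent in (a) to $\omega(\sqrt n)$ would prove $\mathrm P\neq\mathrm{NP}$.

The hard classifier of Section 4 exploits a mismatch: the network knows the size of the graph, but not the sizes of its color classes. For the mean, removing the mismatch in either direction restores polynomial overhead. In a network with *global readout*, the MLP receives the mean of the states of all nodes as a third argument.

**Theorem 5.2.** *Let $F$ be a polynomial-time classifier.*

- *(a) Suppose that $F(G,v)=F(G',v')$ whenever $v$ and $v'$ have the same mean colors at every depth, whatever the sizes of $G$ and $G'$. Then a mean-R-GNN computes $F$ in polynomial time and space.*
- *(b) If a mean-R-GNN with global readout computes $F$, then one does so in polynomial time and space.*

So, unless Sep holds, a global readout gives a superpolynomial speed-up for a classifier that is already expressible without it.

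## 6 Concluding Remarks

Repetition takes mean, max, and median to their respective limits, but at very different costs. With the mean, the nodes quickly collect all available information and may still face a hard computational problem. With the median, collecting the information already takes $2^{\Theta(\sqrt n)}$ recurrences. Unless Sep holds, the only averages that share the polynomial overhead of the sum are those that ignore multiplicities.

Our dichotomy does not cover aggregations that depend on the degree, such as a degree-scaled maximum. Classifying these is open. So is the constant in the exponent for the median.

## A Aggregated Information

### Proof of Lemma 3.2

We first show that $\varphi_\mu$ determines $\alpha(f(\mu))$ for every map $f$ into $\mathbb Q_{\ge0}$. If $\alpha$ is rank-weighted, then $g(j/d)=\omega_{d,1}+\dots+\omega_{d,j}$, and hence
$$\alpha(f(\mu))=\int_0^\infty\varphi_\mu(\{z:f(z)>y\})\,dy .$$

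If $\alpha$ is set-based, then $g$ has a single value $\gamma$ on $(0,1)$. Let $z\in\mu$. If $\gamma>0$, adding $z$ to the empty set changes $\varphi_\mu$. If $\gamma=0$, removing $z$ from the set of all elements changes it. So the relevant elements are exactly the elements of $\mu$, and they determine $\alpha(f(\mu))$.

By induction, $n$ and $c^t(G,v)$ determine $N^{(t)}(v)$. On the disjoint union of two graphs of size $n$, the partition is stable at depth $2n$. Thus equal final colors give equal colors at all depths, and equal outputs. ∎

### Emulating Protocols

A *protocol* is a Turing machine that every node runs on $n$, $k$, and its own feature. It alternates local computation with *queries*. In a query, every node shows a bit and receives $g(p)$, where $p$ is the fraction of its neighbors that show $1$. An isolated node receives $0$.

**Lemma A.1.** *Suppose that the number of queries of a protocol depends only on $n$ and $k$. Suppose that it takes at most $\tau(n,k)\ge n+k$ steps up to its last query, where $\tau$ is computable in time $\mathrm{poly}(\tau)$, and at most $t$ steps afterwards. Then an $\alpha$-R-GNN computes the same outputs in time and space $\mathrm{poly}(\tau,t)$.*

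*Proof.* Let $\sigma(y)=\min(1,\max(0,y))$. Consider programs with a finite control, finitely many registers in $[0,1]$, and two counters that start at $n$ and $k$. One register starts with the encoded feature. One further coordinate holds the *message* $\lambda_0+(\lambda_1-\lambda_0)\beta$, where $\beta$ is a register. An instruction may:

- set a register to $\sigma$ of an affine function of the registers, the counters, and the aggregated message;
- decrement a counter; or
- branch on a register that holds $0$ or $1$.

Encode the control state by a one-hot vector. For $b\in\{0,1\}$ and $y\in[0,1]$ we have $by=\mathrm{ReLU}(y+b-1)$. So one step of a program is one application of a fixed MLP.

Programs have stacks, as in Siegelmann and Sontag (1992). Pushing $b$ maps $y$ to $(y+2b+1)/4$. The top bit is $\sigma(4y-2)$, non-emptiness is $\sigma(4y)$, and popping $b$ maps $y$ to $4y-2b-1$. Hence programs simulate Turing machines. They read $n$ and $k$ by counting down, and they write a binary fraction by steps $z\mapsto(z+b)/2$.

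A program can also compare a register $y$ with a dyadic number $z$, provided that $|y-z|\ge2^{-e}$ for a known $e$. It computes $\sigma(y-z)$ and then applies $u\mapsto\sigma(2u)$ to the result $e$ times. In this way it reads the feature by binary search. During a query, the aggregated message divided by $\lambda_1$ lies in $[0,1]$. It has $O(n^2)$ possible values, all computable in polynomial time. So polynomially many comparisons identify it, and with it $g(p)$.

Finally, all nodes must execute each query at the same time. Before reading its feature, each node computes a common bound $\mathrm{poly}(\tau)$ on the number of instructions between queries. It then pads each phase to the same length, using a unary stack as a clock. Each instruction adds only polynomially many bits to a register, which gives the space bound. ∎

### Proof of Lemma 3.4

**Hashing.** Let $\Lambda$ be the code length, fixed below. We use universal hashing (Carter and Wegman 1979). Take the least prime $\pi>m\Lambda$. For $u,u'\in\mathbb Z_\pi$ and $z\in\{0,1\}^\Lambda$, let
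$$h_{u,u'}(z)=\Big(u'\sum_{i=1}^\Lambda z_iu^i\bmod\pi\Big)\bmod m,$$
and identify the range with $[m]$.

For two distinct strings, the sums agree modulo $\pi$ for at most $\Lambda$ values of $u$. If they do not agree, the hash values agree for at most $2\pi/m+1$ values of $u'$. So two strings collide under less than a $4/m$ fraction of the functions. Since $m\ge4n^2$, more than half of the functions are injective on any given set of at most $n$ strings.

**Codes.** For fixed $n$ and $k$, we define codes by induction on the depth, and identify colors with their codes. The *children* of a color $(c',\varphi)$ are $c'$ and the members of the set $X$ of relevant elements of $\varphi$. Its *table* is
$$\big(\varphi(h^{-1}(T))\big)_{T\in\mathcal T_n},$$
where $h$ is the first hash function that is injective on $X$.

Following Rosenbluth and Grohe, we represent a color by the directed acyclic graph of its descendants. Leaves are labeled by features, and inner vertices by tables. Every descendant is the color of a node of the same graph, so each level has at most $n$ vertices. The code lists $n$, $k$, and the levels, sorted from the bottom up. It is padded to a length $\Lambda\ge n+k+q(n)$ that is polynomial in $n+k+q(n)$.

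Let $\varphi=\varphi_\mu$ with $\mu\neq\emptyset$, and let $h$ be injective on $X$. Then
$$\varphi(h^{-1}(T))=g\big(w(T)/|\mu|\big),\tag{1}$$
where $w(h(z))=\mu(z)$ for $z\in X$ and all other weights are $0$. This function is admissible, so the table determines it. Together with $X$, it determines $\varphi$. Hence distinct colors have distinct codes.

**Protocol.** Suppose that every node holds the code of its color at depth $t$. To query a set $S$, each node shows whether its code lies in $S$. It then receives $\varphi(S)$, where $\varphi$ is the profile of its neighbors' colors. For every hash function $h$, every $T\in\mathcal T_n$, $j\in[m]$, and $i\in[\Lambda]$, query
$$S^-=h^{-1}(T\setminus\{j\}),\qquad S^+=h^{-1}(T\cup\{j\}),\qquad S^i=S^-\cup\{z\in S^+:z_i=1\}.$$

An isolated node receives only zeros. For any other node, suppose that $h$ is injective on $X$. By (1), $\varphi(S^-)$ and $\varphi(S^+)$ are admissible functions of $T$. They are distinct if and only if $j=h(z)$ for some $z\in X$. In that case they differ on some $T\in\mathcal T_n$, and for this $T$ we have $z_i=1$ if and only if $\varphi(S^i)=\varphi(S^+)$.

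Applying this decoding to each $h$ yields $X$ for more than half of the hash functions. So the node finds $X$ by majority. The entries of the table are among the answers, since $h^{-1}(T)$ is $S^-$ or $S^+$. The node merges the codes of the children and obtains its code at depth $t+1$.

After $2n$ such rounds, it runs $\mathcal A$. Lemma A.1 completes the proof. ∎

### Proof of Lemma 3.5

Let $\mathcal W\ne\emptyset$ be the family of sets on which the two conditions disagree. Let $T\in\mathcal W$, $P\subseteq T$, and $Z\subseteq[m]\setminus T$. We say that $(P,Z)$ *isolates* $T$ if no other member of $\mathcal W$ agrees with $T$ outside $P\cup Z$.

**Lemma A.2.** *If $(P,Z)$ isolates $T$, then $(|P|+1)(|Z|+1)\le2n+1$.*

*Proof.* The functions $w(U)-t+\frac12$ and $w'(U)-t'+\frac12$ have opposite signs at $U=T$. So some convex combination $C$ of them vanishes at $T$. At every other $U$ that agrees with $T$ outside $P\cup Z$, both functions are at least $\frac12$ or both are at most $-\frac12$. Hence $|C(U)|\ge\frac12$.

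Let $\bar w\ge0$ be the weight vector of $C$, so that $|\bar w|\le n$. For $P'\subseteq P$ and $Z'\subseteq Z$, not both empty, we obtain
$$\bar w(Z')+\bar w(P')\ \ge\ |\bar w(Z')-\bar w(P')|\ \ge\ \tfrac12 .$$
We finish with the prefix-sum argument familiar from zero-sum problems. Order $P$ and $Z$, and let $P_i$ and $Z_j$ be their initial segments, including the empty ones. The $(|P|+1)(|Z|+1)$ numbers $\bar w(P_i)+\bar w(Z_j)$ lie in $[0,n]$, and any two differ by at least $\frac12$. ∎

Put $R=\sqrt{2n+1}$. We expose the random ordering from both ends. Along the way we maintain a partial $0/1$ assignment to $[m]$ that extends to the indicator vector of a member of $\mathcal W$. The bookkeeping by forced coordinates is inspired by Paturi, Pudlák, and Zane (1999).

**Forcing.** Before each step, while some unassigned coordinate has the same value in all such extensions, assign it that value and call it *forced*. Let $f_b$ be the number of coordinates forced to $b$ so far. Let $p_b$ be the number of these that are not yet exposed.

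The forced coordinates isolate every extension. Indeed, suppose that another member of $\mathcal W$ differed from it only on forced coordinates. The earliest of these differences could then not have been forced. By Lemma A.2, we always have $f_0f_1\le R^2$.

**A step.** Put $r_b=\max(R,f_b)$, and choose $b\in\{0,1\}$ maximizing $p_b/r_b^2$. Expose the first unexposed position of the ordering if $b=1$, and the last one if $b=0$. The coordinate found there is uniform among the unexposed ones.

- If it is unassigned, assign it $b$. An extension still exists, because the coordinate was not forced.
- If it is forced to $b$, call the step a *hit*.
- If it is forced to $1-b$, the process *fails*.

If the process never fails, the coordinates assigned $1$ form an initial segment that belongs to $\mathcal W$.

**The probability of success.** Given that the exposed coordinate is forced, the probability of a hit is
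$$\frac{p_b}{p_0+p_1}\ \ge\ \frac1{1+r_{1-b}^2/r_b^2}.\tag{2}$$
Consider a modified process that draws a forced coordinate with the same total probability, but always takes it uniformly from those forced to $b$. The success probability of the original process is the expected product, in the modified process, of the factors (2) over all hits. So it suffices to bound this product on every complete run.

By symmetry, assume that $f_1\le f_0$ at the end of the run. Then $r_1=R$ throughout. At the $j$-th hit with $b=0$ we have $r_0\ge\max(R,j)$. These hits therefore contribute at least
$$\exp\Big(-\sum_{j\ge1}\min(1,R^2/j^2)\Big)\ \ge\ e^{-2R}.$$
Let $\rho\ge1$ be the final value of $r_0/R$. There are $f_1\le R/\rho$ hits with $b=1$, and each contributes at least $1/(1+\rho^2)\ge e^{-\rho}$. The whole product is thus at least $e^{-3R}$. ∎

### Proof of Lemma 3.6

For the mean, admissible functions are affine, so the sets of size at most $1$ form a test family.

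For a set-based average, add the complements of these sets. An admissible function has the value $0$, $\gamma$, or $1$, according to whether $w_0+w(T)$ is $0$, intermediate, or $d$. If $\gamma>0$, the sets of size at most $1$ determine where the value is $0$. If $\gamma<1$, their complements determine where it is $1$. In all cases this determines the function.

For the general bound we use the following consequence of the hitting set generator of Hoza and Zuckerman (2020).

**Theorem A.3 (Hoza and Zuckerman).** *Given $\ell\le B$ and $\varepsilon>0$, one can list in time $2^{O(\log^2B+\log(1/\varepsilon))}$ a subset of $\{0,1\}^\ell$ with the following property. It contains an accepted input of every read-once branching program of width $B$ that reads $\ell$ bits from left to right and accepts at least an $\varepsilon$ fraction of its inputs.*

Take two distinct admissible functions and a set on which they differ. Threshold both at the larger of their two values there. Since $g$ is non-decreasing, this gives two conditions as in Lemma 3.5. The functions differ on every member of the corresponding family $\mathcal W$.

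By Lemma 3.5, there is an $s$ such that a uniformly random $s$-subset of $[m]$ lies in $\mathcal W$ with probability at least $e^{-3R}/(m+1)$. Now include each element independently with probability $s/m$. The most likely size is $s$, so the resulting set lies in $\mathcal W$ with probability at least
$$\varepsilon=e^{-3R}/(m+1)^2 .$$

Such a set is generated from $m$ uniform blocks of $\log_2m$ bits, by including $j$ if block $j$ is a number below $s$. Membership in $\mathcal W$ is then decided by a read-once branching program of polynomial width, which stores two partial sums and the current block. Let $\mathcal T_n$ consist of the sets generated from the strings of Theorem A.3, for all $s=0,\ldots,m$. This is a test family of cost $2^{O(\sqrt n)}$. ∎

## B Main Result

### Proof of Lemma 4.2

Suppose that every gauge without threshold is constant on $(0,1)$. Consider a multiset of $d$ numbers with minimum $\lambda_0$ and maximum $\lambda_1>\lambda_0$. By monotonicity, its value lies between $g(1/d)$ and $g(1-1/d)$. So $\alpha$ depends only on the minimum and the maximum, and is set-based.

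Hence some gauge without threshold takes different values at two points $0<p<p'<1$. Thresholding gives a $0/1$ gauge $g$ with $g(p)=0$ and $g(p')=1$. Choose $M$ with $3/M\le\min(p,1-p')$.

Let $d=|\mu|\ge M$, and let $\kappa$ be the least integer with $g(\kappa/d)=1$. Then $4\le\kappa\le d-3$. Since the profiles agree and $g$ is non-decreasing,
$$\mu(S)<\kappa\le\mu(S')\quad\Longrightarrow\quad\nu(S)<\nu(S').\tag{3}$$

In both parts, take distinct $x,y,z\in\mu$, where $z$ is the double element in part 2. Let $S$ consist of $\kappa-2$ further elements of $\mu$. Comparing $S\cup\{y\}$ with $S\cup\{x,y\}$ shows that $x$ is relevant. In particular, $\nu(x)\ge1$.

In part 1, apply (3) to $S\cup\{z\}$ and $S\cup\{x,y\}$. In part 2, comparing $S$ with $S\cup\{z\}$ shows that $z$ is relevant. Applying (3) to $S\cup\{x\}$ and $S\cup\{z\}$ gives $\nu(z)>\nu(x)\ge1$. ∎

### Proof of Lemma 4.3

A witness for $L_0\cup L_1$ is a bit $b$ together with a witness for $L_b$. The Cook–Levin reduction gives a formula that is satisfiable if and only if such a witness exists, and each satisfying assignment contains one. We may assume at most three literals per clause and three occurrences per variable, by replacing each variable with a cycle of implications (Tovey 1984).

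As in Karp (1972), take one vertex per occurrence of a literal. Join occurrences in the same clause, and complementary occurrences. Let $s$ be the number of clauses. An independent set of size $s$ exists if and only if the formula is satisfiable, and it yields a satisfying assignment. The degree is at most $4$.

To make the graph connected, add a path with one vertex per component. Join each path vertex to one vertex of its component and to a new leaf. Increase $s$ by the number of components. An independent set contains at most one vertex from each pair of a path vertex and its leaf, and it can always use the leaves. ∎

### Proof of Lemma 4.5

(1) A node with type in $I\times[M]$ has two neighbors of each type adjacent to it in $Q_x$, because $I$ is independent. The node $y_0$ has two neighbors of type $a$. In all other cases, a node has exactly one neighbor of each adjacent type.

(2) Let $z$ lie in $W$ or on the path. In $Q_x$ it has at least $M$ neighbors, and they have distinct features. By Lemma 4.2, applied in $G_\emptyset$, their colors are relevant at every depth. So if $c_x^{t+1}(z)=c_x^{t+1}(z')$, then every neighbor of $z$ has the same color at depth $t$ as some neighbor of $z'$.

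Now let $c_x^t(z)=c_x^t(z')$ with $t\ge|Q_x|$. The two types have the same feature. So we may assume that both lie in $W$ or both lie on the path.

In the first case, take a path in $W$ from $z$ to $z_0$. By the previous observation, some walk from $z'$ has the same sequence of features. This walk stays in $W$ and ends in $z_0$. The neighbors of a vertex of $W$ have distinct features. Tracing both walks back from $z_0$ therefore gives $z=z'$. The second case is the same, with $y_0$ in place of $z_0$. ∎

### Proof of Lemma 4.6

Let $n=|G|$.

**Finding $x$.** Start at $v$. In step $i=1,2,\ldots$, move to a neighbor whose color at depth $2n-i$ is relevant for the current node and whose feature has the form $(i\bmod3,\,\cdot\,)$. Stop when there is none, or after $n$ steps.

If $(G,v)$ represents $x$, then by induction the node reached in step $i$ has the color $c_x^{2n-i}(y_i)$. The walk stops after exactly $|x|$ steps, and its features spell $x$. So there is only one candidate. We check it by comparing sizes and colors with $G_\emptyset$. All of this takes polynomial time.

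**Counting nodes.** Suppose that $(G,v)$ represents $x$. A node $u$ of $G$ *matches* a type $z$ at depth $t$ if $c^t(G,u)=c_x^t(z)$. By Lemma 4.5(2), a node matches at most one type at depth $n$. Moreover, suppose that $u$ matches a type $z$ other than a pad at depth $t+1>n$. Then Lemma 4.2 applies, where $\mu$ and $\nu$ are the colors at depth $t$ of the neighbors of a type-$z$ node of $G_\emptyset$ and of $u$, respectively.

Applying this at $v$ gives two distinct neighbors $a_1,a_2$ that match the apex at depth $2n-1$. It also gives a match for every pad. Repeating it along the path gives a match for $y_i$ at depth $2n-i\ge n$. Finally, for every $z\in W$, each of $a_1,a_2$ has a neighbor that matches $z$ at depth $2n-2\ge n+1$.

Let $J$ be the set of $z\in W$ that are matched at depth $n$ by exactly one node. Then
$$n\ge(\ell+1+M)+2+2|W|-|J|.$$
Since $n=n_x$, we get $|J|\ge Ms$.

**The independent set.** Let $z\in J$, and let $u$ be its unique match. Then $u$ is adjacent to both $a_1$ and $a_2$, and it matches $z$ at depth $n+1$. Suppose that $z$ had two neighbors $z',z''$ in $J$. Then at most two neighbors of $u$ would match $z'$ or $z''$ at depth $n$, while at least two match the apex. This contradicts Lemma 4.2(1). So $J$ induces a subgraph of maximum degree at most $1$ in $Q_x$.

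Let $P$ be the projection of $J$ to $V(H)$. Every component of $H[P]$ is a single vertex, with at most $M$ elements of $J$ above it, or a single edge, with exactly $2\le M$ elements of $J$ above it. So $H[P]$ has at least $s$ components. Choose one vertex from each of $s$ components. ∎

### Proof of Theorem 4.1(a) and (c)

(a) We pass to a quotient, as Otto (1999) does for bisimulation. Let $F$ be a polynomial-time classifier computed by an $\alpha$-R-GNN $N$. By Lemmas 3.4 and 3.6, it suffices to compute $F(G,v)$ from $D(c(G,v))$ in polynomial time.

By the proof of Lemma 3.2, the colors of all neighbors are relevant. So level $n$ of the code lists the colors at depth $n$ of all nodes in the component of $v$, each with the set of its neighbors' colors at depth $n-1$. The partitions at depths $n-1$ and $n$ coincide. We thus know the classes of this component, their features, and which classes are adjacent. Every node has a neighbor in each class adjacent to its own.

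Build $G'$ as follows. Take two adjacent nodes for every class that is adjacent to itself, and one node for every other class. Join distinct adjacent classes completely. This uses at most $n$ nodes, and we add isolated nodes to reach exactly $n$.

Since $\alpha$ is set-based, induction shows that nodes of the same class have the same states in the runs of $N$ on $G$ and $G'$. So $F(G,v)=F(G',v')$ for a node $v'$ in the class of $v$, and we evaluate the right-hand side.

(c) One direction is (b). Conversely, assume Sep, and let $F$ be a polynomial-time classifier computed by a mean-R-GNN. For $b=0,1$, let
$$L_b=\{D(c(G,v)):F(G,v)=b\}.$$
These languages are disjoint by Lemma 3.2. They are in NP, because the code can be computed from $(G,v)$ in time polynomial in its length. Use a polynomial-time separator as the algorithm $\mathcal A$ in Lemma 3.4, with the polynomial test family of Lemma 3.6. ∎

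## C Further Results

### Proof of Theorem 5.1

(a) Let $F(G,v)=1$ if some set of at most $\lfloor\sqrt{n/2}\rfloor$ median colors of depth $n$ covers more than half of the neighbors of $v$. This is decidable in polynomial time, by computing the color classes and taking the most frequent ones. A set $S$ covers more than half of the neighbors if and only if $\varphi(S)=1$. So $F$ depends only on $n$ and $c^{n+1}(G,v)$, and by Theorem 3.7 a median-R-GNN computes it.

For the lower bound we hide one winning set among nearly equal weights, in the spirit of the membership-query lower bound of Abboud et al. (1999).

**The graphs.** Let $n=2r^2+1$. The nodes are split into *rim classes* $V_0,\ldots,V_{2r}$ and a *hub class*. Each $V_i$ is completely joined to $V_{i-1}$, $V_{i+1}$, and the hub, with indices modulo $2r+1$. There are no other edges. The hub and $V_0$ have features of their own, and for $i\ge1$ the class $V_i$ has the feature $i\bmod3$.

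- In $G^0$, every rim class has $r-1$ nodes, and the hub has $r+2$.
- In $G^S$, for a set $S$ of $r$ indices, the rim classes in $S$ have $r$ nodes, the others have $r-1$, and the hub has $2$.

Since $r\ge5$, each of the three classes adjacent to a rim node contains less than half of its neighbors. Hence a rim node always receives the middle one of the three classes' values.

For $i\ge1$, these three classes have distinct features, so their colors are all relevant. Starting from the color of $V_i$, we can pass exactly $i-1$ times to a relevant color whose feature is smaller by one modulo $3$. Thus the rim classes have distinct colors at depth $n$.

At a hub node of $G^0$, no $r$ classes form a majority, so $F=0$. At a hub node of $G^S$, the classes in $S$ contain $r^2$ of the $2r^2-1$ neighbors, so $F=1$.

**The runs.** Run the network on $G^0$ for $t$ recurrences. States are constant on classes. For each recurrence and each coordinate, sort the rim classes by the value they send. Record the index sets of the top $r$ classes and of the bottom $r$ classes. If $2dt<\binom{2r+1}r$, then some $r$-set $S$ is never recorded.

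We claim that every class has the same states in $G^S$ as in $G^0$ up to time $t$. The initial states agree, and the induction step is clear for rim nodes. In $G^S$, any $r$ rim classes other than $S$ contain at most $r^2-1$ nodes, which is less than half of the rim. So in both graphs, the top $r$ classes and the bottom $r$ classes each hold less than half of the rim. The hub therefore receives the value of the middle class in both graphs, which proves the claim.

The hub thus gives the same output in $G^0$ and $G^S$, a contradiction. Finally, $\binom{2r+1}r\ge4^r/(r+1)=2^{\Omega(\sqrt n)}$.

(b) The upper bound follows from Lemmas 3.4 and 3.6. For the lower bound, hub nodes of $G^0$ and $G^S$ have different final colors, because $F$ separates them. So the argument in (a) applies.

(c) Repeat the proof of Theorem 4.1(c) with a test family of cost $2^{O(\sqrt n)}$. ∎

### Proof of Theorem 5.2

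For the mean, the colors of all neighbors are relevant, and the tables contain their frequencies. As in the proof of Theorem 4.1(a), the code of $v$ gives the stable classes of its component and their features. It also gives, for all classes $i,j$, the fraction of its neighbors that a node of class $i$ has in class $j$.

With a global readout, Lemma A.1 also allows queries over all nodes. One further round of the protocol of Lemma 3.4 then recovers all colors of depth $n$ in $G$, with their frequencies. This gives the same data for the whole graph, together with the class sizes $b_i$. Classes of isolated nodes need no edges, so we ignore them below.

Write the fractions of class $i$ as a vector of coprime integers $(r_{ij})_j$. A node $u$ of class $i$ has $\kappa_ur_{ij}$ neighbors in class $j$, for a positive integer *multiplier* $\kappa_u$. Let $K_i$ be the sum of the multipliers in class $i$. Counting edges gives
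$$\sum_iK_i\le n^2,\qquad K_ir_{ij}=K_jr_{ji}.$$
So on each connected component of the graph of classes, one $K_i$ determines the others. There are at most $n^2$ candidates for the vector $(K_i)$, and we try them all.

Suppose that the nodes of each class and their multipliers are prescribed. Building a graph then amounts to realizing one degree sequence inside each class and one bipartite degree sequence between any two classes. Both problems are solvable in polynomial time (Hakimi 1962; Gale 1957).

(a) Give class $i$ exactly $K_i$ nodes, each with multiplier $1$. This is realizable for the true candidate: split every node $u$ of the component into $\kappa_u$ nodes, each of which takes $r_{ij}$ of the edges from $u$ to class $j$. Any realization has at most $n^2$ nodes, and each class has the same colors as in $G$ at every depth. Evaluate $F$ on it.

(b) For a candidate with $K_i\ge b_i$ for all $i$, give class $i$ exactly $b_i$ nodes. Choose their multipliers to sum to $K_i$ and to differ by at most $1$.

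This is realizable for the true candidate. Suppose that $u,u'$ lie in class $i$ and $\kappa_u\ge\kappa_{u'}+2$. In every class $j$, at least $r_{ij}$ neighbors of $u$ are neither equal nor adjacent to $u'$. For every $j$, move the edges to $r_{ij}$ of them from $u$ to $u'$. This transfers one unit from $\kappa_u$ to $\kappa_{u'}$ and changes no other multiplier. It decreases $\sum_u\kappa_u^2$, so repeating it leads to balanced multipliers.

Any realization has the same class sizes and fractions as $G$. Every mean-R-GNN with global readout therefore has the same run on it as on $G$, class by class. Evaluating $F$ on the realization gives $F(G,v)$. In both parts, Lemma A.1 turns the algorithm into the required network. ∎
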